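\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Dc}{D_{\mathrm{crit}}}
\newcommand{\Gc}{G_{\mathrm{crit}}}
\newcommand{\cP}{\mathcal{P}}

\title{A Sharp Heterogeneity Threshold for the Stability of Local Gradient Descent with Jumping under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated methods with jumping combine short client steps with a long, clipped server step, which is tuned to the $(L_0,L_1)$-smoothness of the average loss. Their known bounds contain a factor that grows exponentially with the number of rounds. We ask how long such a method keeps the loss under control when the client stepsize $\alpha$ is fixed. For Clip-LocalGDJ of \citet{source}, the answer has a phase transition, which we locate exactly. If the initial gap plus the heterogeneity is below an explicit critical value, the worst-case safe horizon is $\Theta(\alpha^{-4})$ rounds. Above that value it is $\Theta(\alpha^{-2})$. The critical value differs between symmetric and asymmetric $(L_0,L_1)$-smoothness and tends to infinity as $L_1\to0$. It also governs the limiting size of the pseudogradient under the Polyak--\L ojasiewicz condition. Far above the threshold, in the symmetric class, the exponential factor is attained. There, clipping by the true gradient can let the loss grow as a tower of exponentials, which clipping by the pseudogradient rules out.
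\end{abstract}

\section{Introduction}

In Federated Learning, clients save communication by taking several gradient steps between synchronizations \citep{mcmahan}. The server may then treat their average displacement as a pseudogradient and move much further along it than the clients did \citep{nastya}. \citet{source} call this \emph{jumping}. They combine it with clipping to handle $(L_0,L_1)$-smooth losses, whose curvature may grow with the gradient norm \citep{zhang}.

Their server stepsize depends only on the curvature bound $\hat a_p=L_0+L_1\norm{\nabla f(x_p)}$ of the average loss. The clients have the bound $a_p=L_0+L_1\max_m\norm{\nabla f_m(x_p)}$, which stays large even at a minimizer of $f$ if the data are heterogeneous. In their analysis, a round with $K$ local steps of size $\alpha$ may multiply the loss by
\begin{equation}\label{eq:factor}
1+O\!\left(K^2\alpha^2a_p^3/\hat a_p\right).
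\end{equation}
A run of $P$ rounds is therefore given $\alpha\lesssim P^{-1/2}$. Their experiments use a constant $\alpha$, and in practice one keeps the last iterate. So it is natural to ask: \emph{for how many rounds is a fixed client stepsize safe, and does the server pay for ignoring the curvature of the clients?} We show that it pays exactly when the initial gap plus the heterogeneity exceeds an explicit threshold.

\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{An exact threshold.} The safe horizon drops from $\Theta(\alpha^{-4})$ to $\Theta(\alpha^{-2})$ at a value $\Dc$ given in closed form (Theorem~\ref{thm:main}). Equivalently, we find the exact supremum of the server stepsizes that have the longer horizon (Corollary~\ref{cor:step}).
\item \textbf{A separation of the two smoothness assumptions.} The threshold is strictly larger in the asymmetric class than in the symmetric one. Between the two values, the safe horizon has a different order in the two classes.
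\item \textbf{A clipping rule without a transition.} Clipping by the average of the clients' norms gives the longer horizon at every level of heterogeneity.
\item \textbf{P\L-functions.} The same threshold, applied to the heterogeneity alone, decides whether the limiting mean square of the pseudogradient is $O(\alpha^4)$ or $\Theta(\alpha^2)$ (Theorem~\ref{thm:pl}).
\item \textbf{Growth at large losses.} In the symmetric class, one instance attains the worst possible increase, up to constants, in every round (Theorem~\ref{thm:large}). Hence \eqref{eq:factor} is tight there, including the ratio $a_p^3/\hat a_p$.
\end{itemize}

\subsection{Preliminaries}

We minimize $f=\frac1M\sum_{m=1}^Mf_m$ over $\R^d$, with continuously differentiable $f_m$. Write $f^\star=\inf f$ and $f_m^\star=\inf f_m$. The initial gap is $\delta_0=f(x_0)-f^\star$, and the heterogeneity is $\Delta^\star=f^\star-\frac1M\sum_mf_m^\star$. We measure the loss by
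\[
D(x)=\frac1M\sum_{m=1}^M\big(f_m(x)-f_m^\star\big),\qquad\text{so that}\qquad D(x_0)=\delta_0+\Delta^\star .
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz.

\subsection{Related Work}

\paragraph{Growth factors.} Factors like \eqref{eq:factor} arise when lower boundedness replaces a variance or heterogeneity bound \citep{khaled,rr,lmq}. The closest work is \citet{source}, who prove \eqref{eq:factor} under both smoothness assumptions. Their results give a safe horizon $\Omega(\alpha^{-2})$ and leave open whether the loss can really grow. \citet{fedpd} show that FedAvg can diverge without bounded gradients. The lower bounds of \citet{glasgow} and \citet{patel} concern convergence rates on convex problems.

\paragraph{Surrogate losses.} On quadratics and some other models, local methods perform gradient descent on a surrogate loss \citep{ck,cr}. \citet{cr} also show that the pseudogradient can be non-conservative and have periodic orbits. Backward error analysis gives an approximate surrogate by Taylor expansion \citep{barrett,lim}. Our Lyapunov function follows this idea, but needs no control of higher derivatives. The threshold comes from computing its largest possible curvature exactly.

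\paragraph{Large stepsizes.} Our main example uses the period-two oscillation familiar from the edge of stability \citep{cohen}; see \citet{khandelwal} for a federated study. It also borrows small features with large curvature \citep{kong} and the principle of a flashing ratchet \citep{reimann}.

\paragraph{Generalized smoothness.} The symmetric and asymmetric classes are distinguished by \citet{chen}. Bounds on the gradient in terms of the function gap appear in \citet{li}, \citet{vankov} and \citet{source}. We need their optimal forms and prove them in Lemma~\ref{lem:gap}. Recent work on finite sums of $(L_0,L_1)$-smooth functions \citep{liang,rudomanov} studies oracle complexity.

\section{Methods}

\paragraph{Clip-LocalGDJ.} We study Algorithm~1 of \citet{source} with $K\ge2$ local steps per round ($K=H-1$ in their notation). In round $p$, client $m$ starts from $x_{p,0}^m=x_p$ and computes
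\[
x_{p,j+1}^m=x_{p,j}^m-\alpha\nabla f_m(x_{p,j}^m),\qquad g_p^m=\frac1K\sum_{j=0}^{K-1}\nabla f_m(x_{p,j}^m).
\]
The server forms $g_p=\frac1M\sum_mg_p^m$ and jumps to $x_{p+1}=x_p-\gamma_pg_p$.

\paragraph{Clipping rules.} We consider three server stepsizes:
\[
\text{(G)}\ \ \gamma_p=\frac1{c_0+c_1\norm{\nabla f(x_p)}},\qquad
\text{(P)}\ \ \gamma_p=\frac1{c_0+c_1\norm{g_p}},\qquad
\text{(A)}\ \ \gamma_p=\frac1{c_0+\frac{c_1}M\sum_m\norm{g_p^m}}.
\]
\citet{source} state their theorems for (G) and run their experiments with (P). Rule (A) uses only what the server already receives. Throughout, $c_0\ge L_0$ and $c_1\ge2L_1$, which covers the range of their theorems.

\section{Assumptions}

Fix $L_0,L_1>0$. In Assumptions~\ref{as:asym} and~\ref{as:sym}, $\phi$ ranges over $f,f_1,\dots,f_M$, and $x,y$ range over $\R^d$.

\begin{assumption}\label{as:low}
Every $f_m^\star$ is finite.
\end{assumption}
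\begin{assumption}[Asymmetric class]\label{as:asym}
$\norm{\nabla\phi(x)-\nabla\phi(y)}\le(L_0+L_1\norm{\nabla\phi(x)})\norm{x-y}$.
\end{assumption}
\begin{assumption}[Symmetric class]\label{as:sym}
$\norm{\nabla\phi(x)-\nabla\phi(y)}\le(L_0+L_1\sup_{u\in[x,y]}\norm{\nabla\phi(u)})\norm{x-y}$.
\end{assumption}
\begin{assumption}[Polyak--\L ojasiewicz condition]\label{as:pl}
$\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^\star)$ for all $x$.
\end{assumption}

Assumption~\ref{as:low} is always in force. Assumption~\ref{as:asym} implies Assumption~\ref{as:sym}, and $L_0$-smooth functions satisfy both.

\section{Theoretical stability bounds}

Fix one of the two classes, and define the increasing convex function
\[
\psi(G)=\begin{cases}(1+G)\ln(1+G)-G&\text{in the asymmetric class,}\\ G-\ln(1+G)&\text{in the symmetric class.}\end{cases}
\]
The critical loss is
\begin{equation}\label{eq:crit}
\Dc=\frac{L_0}{L_1^2}\,\psi(\Gc),\qquad\text{where}\quad \Gc=\frac K{K-1}\left(\frac{2c_0}{L_0}-1\right).
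\end{equation}
Fix levels $0<B<B'$, for instance $B'=2B$. The \emph{safe horizon} $\cP(\alpha)$ is the smallest $p$ such that $D(x_p)>B'$ on some instance of the class, in any dimension, with $M$ clients and $\delta_0+\Delta^\star\le B$. In Theorems~\ref{thm:main} and~\ref{thm:pl}, asymptotic notation refers to $\alpha\to0$ with all other parameters fixed.

The first result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $M$ be even. In either class, under rule (G) or (P),
\[
\cP(\alpha)=\begin{cases}\Theta(\alpha^{-4})&\text{if }B<\Dc,\\ \Omega\big(\alpha^{-2}\ln(1/\alpha)\big)&\text{if }B=\Dc,\\ \Theta(\alpha^{-2})&\text{if }B>\Dc.\end{cases}
\]
Under rule (A), $\cP(\alpha)=\Theta(\alpha^{-4})$ for every $B$. The lower bounds on $\cP$ also hold for odd $M$. The upper bounds are attained in dimension three.
\end{theorem}

Solving $B=\Dc$ for $c_0$ gives a tuning rule.

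\begin{corollary}\label{cor:step}
Let $M$ be even, use rule (G) or (P), and put
\[
c_0^\star=\frac{L_0}2\left(1+\frac{K-1}K\,\psi^{-1}\!\left(\frac{L_1^2B}{L_0}\right)\right).
\]
Among sufficiently small client stepsizes, the largest that guarantee $D(x_p)\le B'$ for $P$ rounds have order $P^{-1/4}$ if $c_0>c_0^\star$, and order $P^{-1/2}$ if $c_0<c_0^\star$.
\end{corollary}

Thus the restriction $\alpha\lesssim P^{-1/2}$ is necessary for stability if and only if $B>\Dc$. For $c_0=4L_0$ and $K=2$, the threshold is about $11.3\,L_0/L_1^2$ in the symmetric class and $26.6\,L_0/L_1^2$ in the asymmetric class.

Formula \eqref{eq:crit} has a simple explanation. All clients evaluate their first gradient at the same point, so there the server sees the curvature of $f$. The other $K-1$ gradients are evaluated at points that differ between clients, and their curvatures need not cancel. Near a stationary point of $f$ with mean client gradient norm $\bar G$, the server therefore faces a curvature of up to $L_0+\frac{K-1}KL_1\bar G$, however small $\alpha>0$ is. The threshold is the least loss at which this can reach $2c_0$.

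Under the P\L{} condition the loss stays bounded for small $\alpha$, and the transition appears in the pseudogradient instead. Fix $\mu\in(0,L_0)$ and $\bar\delta,B>0$. Let $\mathcal Q(\alpha)$ be the supremum of $\limsup_{P\to\infty}\frac1P\sum_{p<P}\norm{g_p}^2$ over instances of the class that satisfy Assumption~\ref{as:pl}, $\delta_0\le\bar\delta$ and $\Delta^\star\le B$. The proof of the next result is in Appendix~\ref{app:pl}.

\begin{theorem}\label{thm:pl}
Let $M$ be even. In either class, under rule (G) or (P), we have $\mathcal Q(\alpha)=O(\alpha^4)$ if $B<\Dc$, and $\mathcal Q(\alpha)=\Theta(\alpha^2)$ if $B>\Dc$.
\end{theorem}

Finally, we describe the growth far above the threshold. Here the client stepsize $\alpha_p$ may adapt to the curvature. We use units in which $L_0=L_1=1$ (see Appendix~\ref{app:smooth}) and write $\tau_p=K\alpha_p$, $D_p=D(x_p)$ and $\varphi(t)=e^t-1-t$. The proofs are in Appendix~\ref{app:large}.

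\begin{theorem}\label{thm:large}
Consider the symmetric class with $M=2$ and rule (G). Let $\tau_p=\mathcal T(a_p,\hat a_p)$, where $\mathcal T$ is positive, nonincreasing in its first argument, and satisfies $\mathcal T(a,\hat a)\le1/(16a)$. There are $c,C>0$, depending only on $c_0$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item On every instance, $D_{p+1}\le D_p+\varphi(C\tau_pD_p^2)$ whenever $D_p\ge1$.
\item For every $D_0\ge C$ there is an instance in $\R^2$ with this initial loss on which, for all $p$,
\[
D_{p+1}\ge D_p+\varphi(c\tau_pD_p^2),\qquad cD_p\le a_p\le CD_p,\qquad\hat a_p=1 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:large}
In the setting of Theorem~\ref{thm:large}, there is $c'>0$, depending only on $c_0$, such that:
\begin{enumerate}[label=(\roman*)]
\item The instance in (b) satisfies $D_{p+1}\ge(1+c'K^2\alpha_p^2a_p^3/\hat a_p)D_p$ in every round.
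\item Let $\tau_p=\min\{\tau,1/(16a_p)\}$ with a sufficiently small constant $\tau$. After $O(\tau^{-2}D_0^{-3}+\ln(1/\tau))$ rounds, that instance satisfies $D_{p+1}\ge\exp(c'D_p)$ in every round.
\item Under rule (P), every instance and all client stepsizes satisfy $D_p\le D_0+\hat a_0e^{p/2}$.
\end{enumerate}
\end{corollary}

\citet[Appendix~E]{source} observe that (G) and (P) nearly agree when the client stepsize is small enough. Parts (ii) and (iii) show that they differ greatly when it is only small enough for the local steps to be stable.

\section{Discussion}

A server that tunes its jump to the average loss keeps the $\alpha^{-4}$ horizon up to an exactly known level of heterogeneity, and loses it beyond that level. Rule (A) restores the longer horizon by taking shorter jumps.

Our results concern the loss and the pseudogradient along the run. They neither improve nor contradict the known rates for the smallest gradient norm. They are also worst-case statements: the hard instances depend on $\alpha$, and above the threshold their Hessians vary over distances of order $\alpha$. The exact order of $\cP(\alpha)$ at $B=\Dc$ and the exact threshold for odd $M$ remain open.

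\appendix

\section{Implications of generalized smoothness}\label{app:smooth}

Replacing each function $\phi$ by $\frac{L_1^2}{L_0}\phi(\cdot/L_1)$ turns the smoothness constants into $(1,1)$. It turns a run with parameters $(\alpha,c_0,c_1)$ into a run with parameters $(\alpha L_0,c_0/L_0,c_1/L_1)$. So in all proofs,
\[
L_0=L_1=1,\qquad c_0\ge1,\qquad c_1\ge2 .
\]
Call $\phi$ \emph{admissible} if it satisfies the inequality of the class under consideration. For such $\phi$, the function $A=1+\norm{\nabla\phi}$ is locally Lipschitz, and $|A'|\le A$ almost everywhere along each unit-speed segment. Hence
\begin{equation}\label{eq:local}
A(y)\le A(x)e^{\norm{x-y}},\qquad\text{and $\phi$ is $A(x)e^r$-smooth on the ball of radius $r$ about $x$.}
\end{equation}
Conversely, if $\nabla\phi$ is locally Lipschitz and $\norm{\nabla^2\phi}\le1+\norm{\nabla\phi}$ almost everywhere, then integration along segments shows that $\phi$ is admissible in the symmetric class.

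For $G>0$, define a decreasing function $u$ on $[0,T]$ by
\[
u(t)=\frac{1+G}{1+t}-1,\ \ T=G\quad\text{(asymmetric)},\qquad u(t)=(1+G)e^{-t}-1,\ \ T=\ln(1+G)\quad\text{(symmetric)}.
\]
In both cases $u(0)=G$, $u(T)=0$ and $\int_0^Tu=\psi(G)$.

\begin{lemma}\label{lem:gap}
Every admissible $\phi$ satisfies $\psi(\norm{\nabla\phi(x)})\le\phi(x)-\inf\phi$. Consequently,
\[
\bar G(x):=\frac1M\sum_m\norm{\nabla f_m(x)}\le\psi^{-1}(D(x)).
\]
\end{lemma}
\begin{proof}
Let $G=\norm{\nabla\phi(x)}>0$. In the asymmetric class, $A(x)\le A(y)(1+\norm{x-y})$. In the symmetric class, $A(x)\le A(y)e^{\norm{x-y}}$. In either case, $\norm{\nabla\phi(y)}\ge u(t)>0$ whenever $\norm{y-x}\le t<T$. The curve $\dot y=-\nabla\phi(y)/\norm{\nabla\phi(y)}$ started at $x$ therefore exists on $[0,T)$, and $\phi$ decreases along it by at least $\int_0^Tu=\psi(G)$. The second claim follows from Jensen's inequality.
\end{proof}

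The next lemma gives nearly extremal functions with room for a perturbation. For $\epsilon\in(0,1)$, let $h$ be the odd function with
\[
h'(z)=u\big(\min\{T,(1-\epsilon)(|z|-\epsilon)_+\}\big).
\]
Then $h'=G$ on $[-\epsilon,\epsilon]$, and $\sup|h|=\epsilon G+\psi(G)/(1-\epsilon)$.

\begin{lemma}\label{lem:glue}
Let $\phi(\xi,z)=h(z)+S(\xi)+E(\xi,z)$. Suppose that $S$ is $(1-\epsilon)$-smooth, $S+E$ is $(1+G-\epsilon/4)$-smooth, $\norm{\nabla E}\le\epsilon^2/8$, and $E=0$ for $|z|\ge\epsilon/2$. Then $\phi$ is admissible.
\end{lemma}
\begin{proof}
Take $x=(\xi,z)$ and $x'=(\xi',z')$. Let $b=h'(z)$ in the asymmetric class, and let $b$ be the maximum of $h'$ between $z$ and $z'$ in the symmetric class. Since $\norm{\nabla\phi}\ge h'-\epsilon^2/8$ everywhere, it suffices to show
\begin{equation}\label{eq:goal}
\norm{\nabla\phi(x)-\nabla\phi(x')}\le(1+b-\epsilon/4)\norm{x-x'}.
\end{equation}
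In the asymmetric class,
\[
|u(t)-u(t')|=\frac{(1+G)|t-t'|}{(1+t)(1+t')}\le(1+u(t))|t-t'|.
\]
In the symmetric class, $|u'|=1+u$. So in both classes the gradient of $h+S$ changes by at most $(1-\epsilon)(1+b)\norm{x-x'}$ between $x$ and $x'$.

If $\norm{x-x'}\ge\epsilon/2$, then $\nabla E$ changes by at most $\epsilon^2/4\le\frac\epsilon2\norm{x-x'}$, and \eqref{eq:goal} follows. Otherwise one of two cases holds. If $|z|,|z'|>\epsilon/2$, then $\nabla E$ vanishes at both points. If $|z|,|z'|\le\epsilon$, then $h'(z)=h'(z')=b=G$, and \eqref{eq:goal} is the smoothness of $S+E$.
\end{proof}

\section{Generalized-smooth non-convex functions}\label{app:main}

In Appendices~\ref{app:main} and~\ref{app:pl}, $\alpha$ is sufficiently small. The constants $c,C$ and those in $O(\cdot)$ depend only on the fixed parameters. They do not depend on $\alpha$, the dimension or the instance.

\subsection{Lower bounds on the safe horizon}

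Consider one round that starts at a point $x$ with $D(x)\le B'$. We omit the index $p$ and write $v=-\gamma g$ for the jump. By Lemma~\ref{lem:gap} and \eqref{eq:local}, each $\nabla f_m$ is bounded and Lipschitz on the ball of radius $2$ about $x$, with constants $O(1)$. Therefore
\begin{equation}\label{eq:inner}
x_j^m=x-j\alpha\nabla f_m(x)+O(\alpha^2),\qquad g^m=\nabla f_m(x)+O(\alpha),\qquad g=\nabla f(x)+O(\alpha).
\end{equation}
Under each of the three rules,
\[
c\le\gamma\le\min\left\{1,\frac{1+O(\alpha)}{1+2\norm{\nabla f(x)}}\right\},
\]
so $\norm v\le0.6$. As $e^{0.6}<1.9$, \eqref{eq:local} shows that $f$ is $(1.9/\gamma)$-smooth along the jump. Using $\langle g,v\rangle=-\norm v^2/\gamma$, we obtain
\begin{equation}\label{eq:descent}
f(x+v)-f(x)\le-\tfrac1{20}\norm v^2+\norm{g-\nabla f(x)}\norm v\le-\tfrac1{20}\norm v^2+C\alpha\norm v .
\end{equation}

Define
\[
V(y)=\frac1{MK}\sum_{m=1}^M\sum_{j=0}^{K-1}\left[f_m\big(y-j\alpha\nabla f_m(y)\big)+\frac{j\alpha}2\norm{\nabla f_m(y)}^2\right],\qquad\bar L(x)=1+\frac{K-1}K\bar G(x).
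\]
On the unit ball about $x$ we have $V=f+O(\alpha)$.

\begin{lemma}\label{lem:lyap}
There is a constant $C_1$ with the following property. If $\norm v>C_1\alpha$, then $V(x+v)\le V(x)-\norm v^2/40$. If $\norm v\le C_1\alpha$, then
\begin{equation}\label{eq:lyap}
V(x+v)\le V(x)-\left(\frac1\gamma-\frac{\bar L(x)}2-C\alpha\right)\norm v^2+C\alpha^2\norm v .
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ lie in the unit ball about $x$. Put $e=\nabla f_m(y)$ and $\tilde e=\nabla f_m(y-j\alpha e)$, so that $\tilde e-e=O(\alpha)$. The bracket in the definition of $V$ is Lipschitz in $y$. Its gradient is, almost everywhere,
\[
\tilde e+j\alpha\nabla^2f_m(y)(e-\tilde e)=\tilde e+O(\alpha^2).
\]
Set $\tilde g(y)=\frac1{MK}\sum_{m,j}\nabla f_m(y-j\alpha\nabla f_m(y))$. Integrating along almost every segment and using continuity, we get
\begin{equation}\label{eq:line}
V(x+v)-V(x)=\int_0^1\langle\tilde g(x+tv),v\rangle\,dt+O(\alpha^2\norm v).
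\end{equation}
Since $\tilde g=\nabla f+O(\alpha)$, the right side equals $f(x+v)-f(x)+O(\alpha\norm v)$. With \eqref{eq:descent}, this proves the first claim for large $C_1$.

Now let $\norm v\le C_1\alpha$. Then $\nabla f(x)=O(\alpha)$, and all points at which gradients are evaluated in \eqref{eq:line} lie within $O(\alpha)$ of $x$. The terms of $\tilde g$ with $j=0$ add up to $\nabla f/K$, which is $(1+O(\alpha))/K$-Lipschitz there by \eqref{eq:local}. For $j\ge1$, the map $y\mapsto\nabla f_m(y-j\alpha\nabla f_m(y))$ is $(1+\norm{\nabla f_m(x)}+O(\alpha))$-Lipschitz there. So $\tilde g$ is $(\bar L(x)+O(\alpha))$-Lipschitz along the jump. Finally, $\tilde g(x)=g+O(\alpha^2)$ by \eqref{eq:inner}. Substituting into \eqref{eq:line} gives \eqref{eq:lyap}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\textbf{1. Any $B$.} By \eqref{eq:descent}, a round that starts with $D\le B'$ raises $D$ by at most $C\alpha^2$. Hence $\cP(\alpha)=\Omega(\alpha^{-2})$.

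\textbf{2. $B<\Dc$.} The definition of $\Gc$ says that $2c_0=1+\frac{K-1}K\Gc$. Since $1/\gamma\ge c_0$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:margin}
\frac1\gamma-\frac{\bar L(x)}2\ge\frac{K-1}{2K}\Big(\Gc-\psi^{-1}(D(x))\Big).
\end{equation}
Fix $B''\in(B,\min\{B',\Dc\})$. When $D(x)\le B''$, the right side is at least a positive constant. Lemma~\ref{lem:lyap} and Young's inequality then yield
\begin{equation}\label{eq:sub}
V(x+v)\le V(x)-c\norm v^2+C\alpha^4 .
\end{equation}
Let $p$ be the first round with $D(x_p)>B''$. Summing \eqref{eq:sub} gives $B''-B\le C\alpha+Cp\alpha^4$, so $p=\Omega(\alpha^{-4})$.

\textbf{3. $B=\Dc$.} The function $\psi^{-1}$ is concave, so the right side of \eqref{eq:margin} is at least $-C(D(x)-\Dc)_+$. Lemma~\ref{lem:lyap} gives
\[
V(x+v)-V(x)\le C\alpha^2\big((D(x)-\Dc)_++\alpha\big).
\]
Put $W_p=(V(x_p)-f(x_0))_++\alpha$. Until $D$ first exceeds $B'$, we have $(D(x_p)-\Dc)_+\le CW_p$, and therefore $W_{p+1}\le(1+C\alpha^2)W_p$. Initially $W_0=O(\alpha)$, while $W_p\ge c$ at the first round with $D(x_p)>B'$. So $p=\Omega(\alpha^{-2}\ln(1/\alpha))$.

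\textbf{4. Rule (A).} Here $1/\gamma\ge1+2\bar G(x)-O(\alpha)$ by \eqref{eq:inner}. The bracket in \eqref{eq:lyap} is thus at least $\frac12-O(\alpha)$. So \eqref{eq:sub} holds whenever $D(x)\le B'$, and we conclude as in Step~2.
\end{proof}

\subsection{A hard instance above the threshold}\label{app:above}

All our instances consist of $M/2$ copies of each of two functions $f_+$ and $f_-$. For $\eta>0$, let $S_\eta(y)$ be the $C^1$ function that vanishes for $y\le-2$, has second derivative $\eta$ on $(-2,-1)$, and has slope $\eta$ for $y\ge-1$.

Let $B>\Dc$. Choose $G>\Gc$ with $\psi(G)<B$, and put $\bar L=1+\frac{K-1}KG>2c_0$. Then choose $\epsilon$ so small that
\begin{equation}\label{eq:eps}
(1-\epsilon)\bar L>2c_0\qquad\text{and}\qquad\sup|h|<B .
\end{equation}
The instance has coordinates $(y,w,z)$. The coordinate $z$ separates the clients, $w$ oscillates, and the oscillation drives $y$ uphill.

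\paragraph{Step 1: a periodic landscape.} Let $\theta$ be the $2$-periodic function with $\theta(Y)=Y(|Y|-1)/2$ on $[-1,1]$. It is $1$-smooth and satisfies $\theta(Y+1)=-\theta(Y)$ and $\theta'(0)=-\frac12$. Let $\omega$ be an even $1$-smooth function that equals $W^2/2$ on $[-1,1]$ and is constant for $|W|\ge2$. For $b\in[0,1-\epsilon]$, define
\[
U(Y,W)=(1-\epsilon)\,\theta(Y)\sin\frac{\pi W}{2R}+bR^2\omega(W/R).
\]
The diagonal entries of $\nabla^2U$ have absolute value at most $1-\epsilon+O(R^{-2})$, and the off-diagonal entry is $O(R^{-1})$. Fix $R$ so large that $U$ is $(1-\epsilon/2)$-smooth. Both $U$ and $\nabla U$ are bounded, and
\begin{equation}\label{eq:U}
U(Y+1,-W)=U(Y,W),\qquad\nabla U(0,R)=\left(-\tfrac{1-\epsilon}2,\ bR\right).
\end{equation}

\paragraph{Step 2: the clients.} Fix two smooth compactly supported functions. The first, $k_e$, is even, takes values in $[0,1]$, and equals $1$ on $[-K,K]$. The second, $k_o$, is odd, satisfies $|k_o|\le G$, vanishes near $0$, and equals $G$ on $[-K,-\frac12]$. Put $k=k_e+k_o$.

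By \eqref{eq:eps},
\[
s_0:=\frac{(1-\epsilon)\bar L}2-c_0>0,\qquad b_0:=\frac{2c_0}{\bar L}\in(0,1-\epsilon).
\]
Let $r=\rho\alpha$, with a small constant $\rho$. For $(s,b)$ in the rectangle $[s_0/2,2s_0]\times[0,1-\epsilon]$, define
\[
E(y,w,z)=r^2\,k\!\left(\frac z{\alpha G}\right)U\!\left(\frac yr,\frac wr\right),\qquad f_\pm(y,w,z)=h(\pm z)+S_{sr}(y)+E(y,w,\pm z).
\]
The $(y,w)$-block of $\nabla^2E$ is $k\nabla^2U$, and the remaining entries are $O(\rho)$. So $S_{sr}+E$ has smoothness constant at most
\[
(1+G)(1-\epsilon/2)+O(\rho+\alpha)\le1+G-\epsilon/4
\]
for small $\rho$ and $\alpha$. Also $\nabla E=O(\alpha)$, and $E$ vanishes unless $|z|=O(\alpha)$. By Lemma~\ref{lem:glue}, $f_+$ is admissible, and so is its reflection $f_-$.

In the average, the odd functions $h$ and $k_o$ cancel:
\[
f=S_{sr}(y)+r^2\,k_e\!\left(\frac z{\alpha G}\right)U\!\left(\frac yr,\frac wr\right).
\]
Its smoothness constant is at most $1-\epsilon/2+O(\rho+\alpha)\le1$, so $f$ is admissible too. We start at $x_0=(0,rR,0)$. Then $D(x_0)\le\sup|h|+O(\alpha)\le B$.

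\paragraph{Step 3: the first round.} The function $k$ is constant near each of $0,-1,\dots,-(K-1)$. By induction on $j<K$, the $j$-th local iterate of client $\pm$ has $z=\mp j\alpha G$, and $\partial_zf_\pm=\pm G$ there. So the $z$-component of $g_0$ is exactly zero.

The value of $k$ met by either client is $1$ for $j=0$ and $1+G$ for $j\ge1$. The mean of these values is $\bar L$. Each local step moves $(y/r,w/r)$ by $-\alpha(k\nabla U+(s,0))=O(\alpha)$. By \eqref{eq:U}, the $(y,w)$-part of $g_0$ is therefore
\[
r\left[\left(s-\tfrac{(1-\epsilon)\bar L}2,\ \bar LbR\right)+O(\alpha)\right].
\]
Both $\nabla f(x_0)$ and $g_0$ are $O(\alpha)$, so $\gamma_0=1/c_0+O(\alpha)$ under (G) and under (P). Writing $x_1=(y_1,w_1,0)$, we obtain
\[
\frac{y_1}r-1=\frac{s_0-s}{c_0}+O(\alpha),\qquad\frac{w_1}r+R=\frac{\bar LR\,(b_0-b)}{c_0}+O(\alpha),
\]
uniformly over the rectangle. The left sides are continuous in $(s,b)$. For small $\alpha$, the first has opposite signs on the edges $s=s_0/2$ and $s=2s_0$. The second has opposite signs on the edges $b=0$ and $b=1-\epsilon$. The Poincar\'e--Miranda theorem says that two such functions have a common zero. We fix $(s,b)$ to be one, so that $x_1=(r,-rR,0)$ exactly.

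\paragraph{Step 4: all rounds.} Consider the isometry $\Gamma(y,w,z)=(y+r,-w,z)$. By \eqref{eq:U}, $f_\pm\circ\Gamma=f_\pm+sr^2$ on $\{y\ge-1\}$. Since $x_1=\Gamma x_0$, each round is the image of the previous one under $\Gamma$. Hence
\[
x_p=\Gamma^px_0,\qquad D(x_p)=D(x_0)+ps\rho^2\alpha^2 .
\]
This proves $\cP(\alpha)=O(\alpha^{-2})$.

\subsection{A hard instance at every level}

It remains to show $\cP(\alpha)=O(\alpha^{-4})$ for every $B>0$ and each of the three rules. Let $R_y$ be the rotation of $\R^2$ by the angle $y$. Let $q$ be smooth and compactly supported, with $q(w)=w_1-w_1w_2$ near $0$. For $(y,z)\in\R\times\R^2$, put
\[
f_\pm(y,z)=S_\eta(y)+\epsilon\,q(\pm R_yz),\qquad\beta=\epsilon\alpha,\qquad\eta=\epsilon\beta^2/4 .
\]
For a small constant $\epsilon$, these functions are $1$-smooth and $D(0)\le B$. We start at the origin.

Consider a round that starts at $(y,0)$ with $y\ge0$. The two local trajectories are mirror images under $z\mapsto-z$, so the server stays on the axis $z=0$. Along them, $w=\pm R_yz$ is $O(\alpha)$, and
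\[
\partial_yf_\pm=\eta+\epsilon(w_1\partial_2q-w_2\partial_1q)=\eta-\epsilon(w_1^2+w_2-w_2^2)=O(\alpha).
\]
So $y$ moves by $O(\alpha^2)$, and the resulting rotation changes $w$ by $O(\alpha^3)$. Up to this error, $w$ follows gradient descent on $q$ with stepsize $\beta$. At the $j$-th local iterate,
\[
w=\left(-j\beta,\ -\tfrac{j(j-1)}2\beta^2\right)+O(\alpha^3),\qquad\partial_yf_\pm=\eta-\epsilon\beta^2\tfrac{j(j+1)}2+O(\alpha^3).
\]
The mean of $j(j+1)/2$ over $0\le j<K$ is $(K^2-1)/6\ge\frac12$. So the $y$-component of $g$ is at most $-\epsilon\beta^2/5$. Since $\gamma\ge c$, the server increases $y$ by at least $c\alpha^2$. On the axis $f=S_\eta(y)$, so every round increases $f$ by at least $c\alpha^4$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Generalized-smooth functions under the P\L-condition}\label{app:pl}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
\textbf{1. Upper bounds.} Use the estimates of Appendix~\ref{app:main} with $B'=B+\bar\delta+1$, and put $\delta_p=f(x_p)-f^\star$. By \eqref{eq:inner}, $\norm v^2\ge c\norm{\nabla f(x)}^2-C\alpha^2$. So \eqref{eq:descent} and Assumption~\ref{as:pl} give
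\[
\delta_{p+1}\le(1-c)\delta_p+C\alpha^2\qquad\text{whenever }D(x_p)\le B'.
\]
By induction, $\delta_p\le(1-c)^p\bar\delta+O(\alpha^2)$ and $D(x_p)\le B'$ for all $p$. Near zero, $\psi(G)\sim G^2/2$. Lemma~\ref{lem:gap} therefore gives $\nabla f(x_p)=O(\alpha)$, and thus $g_p=O(\alpha)$, for all large $p$. Hence $\mathcal Q(\alpha)=O(\alpha^2)$.

If $B<\Dc$, then $D(x_p)\le(B+\Dc)/2$ for all large $p$, so \eqref{eq:sub} applies from some round on. The sequence $V(x_p)$ is bounded and $\gamma_p\ge c$. Summing \eqref{eq:sub} gives $\mathcal Q(\alpha)=O(\alpha^4)$.

\textbf{2. Lower bound.} Let $B>\Dc$. Take $G,\epsilon,h,k_o,\omega$ as in Appendix~\ref{app:above}, with $\epsilon\le1-\mu$. Let $r=\rho\alpha$ and, for $b\in[0,1-\epsilon]$, put
\[
f_\pm(w,z)=\frac{1-\epsilon}2w^2\pm h(z)\pm b\,r^2k_o\!\left(\frac z{\alpha G}\right)\omega\!\left(\frac wr\right).
\]
The first and third terms together have smoothness constant at most $(1-\epsilon)(1+G)+O(\rho)$. For a small constant $\rho$, Lemma~\ref{lem:glue} shows that $f_\pm$ are admissible. Their average $\frac{1-\epsilon}2w^2$ is admissible and satisfies Assumption~\ref{as:pl}. Start at $(r,0)$. Then $\delta_0=O(\alpha^2)$ and $\Delta^\star\le\sup|h|+O(\alpha^2)\le B$.

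As in Step~3 of Appendix~\ref{app:above}, the next iterate is $(w_1,0)$ with
\[
\frac{w_1}r=1-\frac1{c_0}\left(1-\epsilon+\frac{K-1}KGb\right)+O(\alpha).
\]
This exceeds $-1$ at $b=0$. By \eqref{eq:eps}, it is below $-1$ at $b=1-\epsilon$. Choose $b$ so that $w_1=-r$. The clients are even in $w$, so the run has period two, and $\norm{g_p}=2r/\gamma_p\ge2\rho\alpha$ for all $p$.
\end{proof}

\section{Symmetric generalized-smooth functions at large losses}\label{app:large}

In this section, constants depend only on $c_0$.

\begin{proof}[Proof of Theorem~\ref{thm:large}(a)]
By \eqref{eq:local}, on the unit ball about $x_p$ each $\nabla f_m$ is bounded by $ea_p$ and is $ea_p$-Lipschitz. Since $e\tau_pa_p<1$, the local iterates stay in this ball. Lemma~\ref{lem:gap} gives $a_p\le1+\psi^{-1}(2D_p)\le CD_p$. Hence
\[
b:=\norm{g_p-\nabla f(x_p)}\le e^2\tau_pa_p^2\le C\tau_pD_p^2 .
\]
The jump $v$ satisfies $\norm v\le\frac12+\gamma_pb$.

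If $\gamma_pb\le0.1$, the first inequality in \eqref{eq:descent} holds with the same proof and gives $D_{p+1}-D_p\le5b^2$. Otherwise $\hat a_p\le1/\gamma_p\le10b$ and $\norm v\le6b$. Then \eqref{eq:local} gives
\[
D_{p+1}-D_p\le\hat a_pe^{\norm v}\norm v\le60b^2e^{6b}.
\]
Both bounds are at most $\varphi(18b)$, because $\varphi(t)=t^2\int_0^1(1-s)e^{st}ds\ge\frac{t^2}2e^{t/3}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(b)]
We build functions with $\norm{\nabla^2\phi}\le\lambda(1+\norm{\nabla\phi})$ for an absolute constant $\lambda\ge1$, and run the method with all stepsizes divided by $\lambda$. The functions $\lambda\phi(\cdot/\lambda)$ are then admissible. With the original stepsizes they produce the same gradients, and losses that are $\lambda$ times larger.

\textbf{1. Form of the instance.} Fix a smooth odd increasing bijection $\sigma:\R\to(-1,1)$ with $\sigma(z)=z$ for $|z|\le\frac14$ and $|\sigma''|=O(\sigma')$. Fix a smooth function $\chi(Y,Z)$ that is odd in $Z$, is supported in the open unit disc, and equals $\epsilon YZ$ on the disc of radius $\frac12$. Choose the absolute constant $\epsilon>0$ so that $\chi$, $\nabla\chi$ and $\nabla^2\chi$ are bounded by $1$. Put
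\[
f_\pm(y,z)=F(y)\big(1\pm\sigma(z)\big)\pm\sum_{p\ge0}F_pr_p^2\,\chi\!\left(\frac{y-y_p}{r_p},\frac z{r_p}\right),
\]
where
\[
F_p=F(y_p),\qquad\tau_p=\mathcal T(1+F_p,1),\qquad r_p=4\tau_pF_p\le\tfrac14 .
\]
Step~4 constructs points $y_p\uparrow\infty$ and a nondecreasing function $F\ge1$ with $|F''|\le1+F'$. The intervals $[y_p-r_p,y_p+r_p]$ will be disjoint, and $F$ will be constant on each.

\textbf{2. Smoothness.} The average $f=F(y)$ is admissible, and Lemma~\ref{lem:gap} gives $F'=O(F)$. Outside the discs of radius $r_p$ about $(y_p,0)$,
\[
|\partial_{yy}f_\pm|\le2+|\partial_yf_\pm|,\qquad|\partial_{yz}f_\pm|+|\partial_{zz}f_\pm|=F'\sigma'+F|\sigma''|=O(|\partial_zf_\pm|),
\]
with absolute constants. Inside the $p$-th disc,
\[
\norm{\nabla^2f_\pm}\le F_p,\qquad\norm{\nabla f_\pm-(0,\pm F_p)}\le F_p/4 .
\]
So an absolute $\lambda$ exists. Moreover, $f_\pm>0$ and $\inf f_\pm=0$, so $D=F(y)$.

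\textbf{3. One round.} At $(y_p,0)$ we have $\nabla f=0$ and $\norm{\nabla f_\pm}=F_p$. Thus $\hat a_p=1$ and $a_p=1+F_p$, and the method indeed selects the value $\tau_p$ of Step~1. The local iterates move by at most $\frac54\tau_pF_p\le r_p/2$. In this region,
\[
f_+=F_p\big(1+z+\epsilon(y-y_p)z\big).
\]
The $j$-th local iterate of client $+$ has $z\le-\frac34j\alpha_pF_p/\lambda$, and $\partial_yf_+=\epsilon F_pz$ there. Client $-$ is its mirror image. So the server moves to $(y_p+\ell_p,0)$, where
\[
\ell_p\ge\frac1{\lambda c_0}\cdot\frac{3\epsilon}{4\lambda}\cdot\frac{K-1}2\,\alpha_pF_p^2\ge c\,\tau_pF_p^2 .
\]
The number $\ell_p$ is determined by $F_p$. If $F_0$ exceeds a suitable constant, then $r_p\le\ell_p/8$ for all $p$.

\textbf{4. Construction of $F$.} Let $y_0=0$ and $F=F_0$ on $(-\infty,0]$. Given $y_p$ and $F_p$, put $y_{p+1}=y_p+\ell_p$. On the first and last quarters of $[y_p,y_{p+1}]$, let $F'=0$. On the middle half, let $F'=e^t-1$, where $t$ is the distance to the nearer end of that half. Then $|F''|\le1+F'$ and
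\[
F_{p+1}=F_p+2\varphi(\ell_p/4).
\]
We check that $r_{p+1}\le\ell_p/4$. This is clear if $\ell_p\ge1$. If $\ell_p<1$, then $F_{p+1}\le2F_p$ and $\tau_{p+1}\le\tau_p$, so $r_{p+1}\le2r_p\le\ell_p/4$. Hence the intervals of Step~1 are disjoint, and $F$ is constant on each.

If $\sum_p\ell_p$ were finite, then $F_p$ would be bounded, and so $\tau_p$ and $\ell_p$ would be bounded away from zero. This is a contradiction, so $y_p\to\infty$. After the rescaling, $D_p=\lambda F_p$, and all claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
(i) Combine Theorem~\ref{thm:large}(b) with $\varphi(t)\ge t^2/2$.

(ii) While $a_p\le1/(16\tau)$, we have $D_{p+1}\ge D_p+c\tau^2D_p^4$. Doubling from a level $D$ thus takes at most $1+C\tau^{-2}D^{-3}$ rounds. Summing over dyadic levels gives the stated number of rounds. Afterwards $\tau_pD_p^2\ge cD_p$ and $D_p\ge c/\tau$. For small $\tau$, this yields $D_{p+1}\ge\varphi(cD_p)\ge\exp(c'D_p)$.

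(iii) Under (P), every jump has length at most $1/c_1\le\frac12$, so $\norm{x_p-x_0}\le p/2$. Integrate the first inequality in \eqref{eq:local} along the segment from $x_0$ to $x_p$.
\end{proof}

\end{document}
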